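# Approximation thresholds for most robust extensions of binary data with missing bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive and negative binary examples with missing bits, the most robust extension problem asks for the fewest bits to fix so that a function from a prescribed class is correct on all remaining completions. Boros, Ibaraki and Makino showed that, for general and for positive functions, the problem is polynomial with one missing bit per example and NP-hard with two. We refine this dichotomy to sharp approximation thresholds for every bound $k$ on the number of missing bits per example. The threshold is $(k+1)/2$ for positive functions and $k+1$ for positive decomposable functions. For general functions no finite ratio is possible when $k\ge2$, but the threshold becomes $k$ once examples with two or more missing bits may be rejected at a penalty. For $k=1$ we recover both known exact results. The three matching lower bounds use the recently proved Unique Games Theorem. We also show that the other classes in their classification admit no constant ratio unless P = NP.

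*Keywords:* Logical analysis of data; Partially defined Boolean functions; Missing bits; Approximation algorithms; Unique games

## 1. Introduction

A basic task in the logical analysis of data is to explain a collection of positive and negative examples by a Boolean function from a class $\mathcal C$. The class expresses prior knowledge, such as monotonicity in every attribute. When some entries are missing, one would like an explanation that assumes as little as possible about them. If the examples are inspection records of machines, for instance, a rule that explains the failures is more convincing when it needs few guesses about the inspections that were skipped. Minimizing the number of guesses is the *most robust extension* problem MRE($\mathcal C$).

Boros, Ibaraki and Makino [6] classified the complexity of this problem. Let $k$ bound the number of missing bits in an example. Their tables contain two polynomial cases of MRE, both with $k=1$: the class $\mathcal C_{\rm all}$ of all functions [6, Theorem 19] and the class $\mathcal C^+$ of positive functions [6, Corollary 4]. Both become NP-hard at $k=2$ [6, Theorems 5 and 20]. The other classes, including the class $\mathcal C^+_{\rm dec}$ of positive decomposable functions, are hard already at $k=1$. The paper closes by asking for heuristics for the hard cases.

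A later paper [7] compares other notions of extension. For monotone classes, the same authors [4] report an approximability result. Only its abstract was available to us, so we do not quote its ratio. The natural baseline for $\mathcal C^+$ is the ratio $k$, obtained by using the best-fit algorithm of [5] to minimize the number of examples in which any bit is fixed.

In this paper we determine the best possible ratios. Say that a problem has *threshold* $\alpha$ if it has a polynomial time $\alpha$-approximation algorithm and every constant ratio in $[1,\alpha)$ is NP-hard to achieve. Our main result is that, for every $k\ge1$:

1. MRE($\mathcal C^+$) has threshold $(k+1)/2$ (Theorems 4 and 5).
2. MRE($\mathcal C^+_{\rm dec}$) has threshold $k+1$ (Theorem 6).
3. MRE($\mathcal C_{\rm all}$) has threshold $k$ if examples with at least two missing bits may be rejected at a fixed price between $k$ and $2k$ (Theorems 2 and 3).

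Some relaxation is unavoidable in the third statement (Theorem 1). The one we use has no effect when $k=1$, so the statement contains Theorem 19 of [6]. Its lower bound uses repeated examples. All three algorithms are deterministic and remain polynomial when $k$ is part of the input. Table 1 in the last section also covers the remaining classes of [6].

Rounding a linear program with random thresholds that sum to one goes back to Lovász's theorem on covers of multipartite hypergraphs; see [1], and [11] for the matching hardness. We apply the thresholds to prefix sums within an example, and for general functions we let them depend on the parity of a completion. Kumar, Manokaran, Tulsiani and Vishnoi [15] showed that, under Khot's Unique Games Conjecture [13], LP rounding is optimal for strict monotone constraint problems. Their theorem does not evaluate the ratios above or produce instances of MRE.

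A proof of the conjecture appeared in a 2026 preprint [16]. Only the lower bounds in Theorems 3, 5 and 6 depend on it, and they may equally be read as conditional on the conjecture.

## 2. Preliminaries

### 2.1. Boolean functions and extensions

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. A function $f:\mathbb B^n\to\mathbb B$ is *positive* if $u\le y$ implies $f(u)\le f(y)$. For sets $S_0,S_1\subseteq[n]$, which are part of the input and may overlap, $\mathcal C^+_{\rm dec}$ consists of the functions
$$f(u)=g\bigl(u[S_0],h(u[S_1])\bigr)$$
with $g$ and $h$ positive. Here $u[S]$ is the projection of $u$ on $S$. In [6] this class is written $\mathcal C^+_{G(S_0,G(S_1))}$. We write $\mathcal C_{r\text{-DNF}}$ for the functions having a DNF with at most $r$ literals per term, and $\mathcal C^+_{r\text{-DNF}}$ for those having such a DNF without complemented literals.

A *partially defined Boolean function with missing bits* (pBmb) is a pair $(\widetilde T,\widetilde F)$ of nonempty lists of vectors in $\{0,1,*\}^n$, the positive and the negative *examples*. Put $m=|\widetilde T|+|\widetilde F|$. Our algorithms allow repetitions in the lists, and no lower bound other than Theorem 3 uses them. For an example $a$, let $J(a)=\{j\mid a_j=*\}$. We always assume $|J(a)|\le k$. A *completion* of $a$ is a binary vector that agrees with $a$ outside $J(a)$.

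An *assignment* fixes some of the missing bits. It *keeps* those completions of $a$ that agree with the bits fixed in $a$. It is *robust* for $\mathcal C$ if some $f\in\mathcal C$ is true on all kept completions of positive examples and false on all kept completions of negative examples.

> **Problem MRE($\mathcal C$)**
> Input: A pBmb $(\widetilde T,\widetilde F)$.
> Output: A robust assignment fixing the fewest bits, with a corresponding $f\in\mathcal C$, or NO if there is none.

Denote the optimum by $\rho$, with $\rho=\infty$ if the answer is NO. Deciding whether $\rho<\infty$ is the *consistent extension* problem CE($\mathcal C$).

Let $c_f(a)$ be the least number of bits of $a$ that must be fixed for $f$ to be correct on all kept completions of $a$. It is $\infty$ if $f$ is wrong on every completion. Then $\rho=\min_{f\in\mathcal C}\sum_a c_f(a)$.

For general functions we also use the following variant, where $\lambda\ge k$ is rational. Put $c_f^\lambda(a)=\lambda$ if $c_f(a)=\infty$ and $|J(a)|\ge2$; such an example is *rejected*. In all other cases put $c_f^\lambda(a)=c_f(a)$.

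> **Problem MRE$_\lambda$($\mathcal C_{\rm all}$)**
> Input: A pBmb $(\widetilde T,\widetilde F)$.
> Output: A function $f$ minimizing $\sum_a c_f^\lambda(a)$, or NO if the minimum is infinite.

Its optimum $\rho_\lambda$ is at most $\rho$. For $k=1$ the two problems coincide.

### 2.2. Conflicts and linear programs

A *reading* is a pair $(a,u)$ in which $u$ is a completion of $a$. Let $a,a'$ denote positive examples and $b,b'$ negative ones. A *conflict* is a tuple of readings, not necessarily distinct, of the following form:

- for $\mathcal C_{\rm all}$, a pair $(a,u),(b,y)$ with $u=y$;
- for $\mathcal C^+$, a pair $(a,u),(b,y)$ with $u\le y$;
- for $\mathcal C^+_{\rm dec}$, a quadruple $(a,u),(b,y),(a',u'),(b',y')$ with
$$u[S_0]\le y[S_0],\qquad u'[S_0]\le y'[S_0],\qquad u[S_1]\le y'[S_1].\tag{1}$$

The next lemma restates the extension criteria for complete data (see [3,5]) in the form we need.

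**Lemma 1.** *For each of these three classes, an assignment is robust if and only if there is no conflict all of whose readings it keeps. A corresponding function can then be constructed in polynomial time.*

**Proof.** For $\mathcal C_{\rm all}$ and $\mathcal C^+$, necessity is clear. For sufficiency, let the true vectors be the kept completions of positive examples or, respectively, their upward closure. Each of these sets is described by a DNF with one term per positive example.

Consider $\mathcal C^+_{\rm dec}$. Suppose that $f$ is true on $u,u'$ and false on $y,y'$. The first two inequalities of (1) force $h(u[S_1])=1$ and $h(y'[S_1])=0$, contradicting the third.

Conversely, assume that no conflict is kept. Let $T$ consist of the least kept completions of the positive examples, and $F$ of the greatest kept completions of the negative ones. Let $h$ be the smallest positive function with $h(u[S_1])=1$ whenever $u\in T$ and $u[S_0]\le y[S_0]$ for some $y\in F$. Let $g$ be the smallest positive function that is true on $(u[S_0],h(u[S_1]))$ for all $u\in T$. The resulting $f$ is true on $T$.

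If $f(y')=1$ for some $y'\in F$, then some $u'\in T$ satisfies $u'[S_0]\le y'[S_0]$ and $h(u'[S_1])\le h(y'[S_1])$. The first inequality gives $h(u'[S_1])=1$. Hence $h(y'[S_1])=1$, and the definition of $h$ supplies $u,y$ satisfying (1), a contradiction. So $f$ is false on $F$, and by positivity it is correct on every kept completion. □

Our linear programs have nonnegative variables $x^0_{aj},x^1_{aj}$ for $j\in J(a)$, which stand for fixing the bit to 0 or to 1, and nonnegative variables $z_a$, which stand for rejection. Define
$$d(a,u)=z_a+\sum_{j\in J(a)}x_{aj}^{1-u_j}.$$
The main constraints are
$$\sum_{(a,u)\text{ in }\Gamma}d(a,u)\ge1\qquad\text{for every conflict }\Gamma,\tag{2}$$
where repeated readings are counted with multiplicity.

**Lemma 2.** *System (2) is the projection of a linear system that can be constructed in time polynomial in $m$ and $n$.*

**Proof.** Fix the two or four examples of a conflict. The conditions on their completions apply to each coordinate separately, and each coordinate $j$ admits at most 16 bit patterns. If some coordinate admits none, these examples have no conflict. Otherwise introduce a variable $t_j$ for each $j$, bounded above by the contribution of each admissible pattern to the left side of (2). Require $\sum_jt_j$ plus the $z$-terms to be at least 1. This is feasible exactly when the smallest left side over all choices of completions is at least 1. □

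We shall use one elementary inequality twice. If $0\le\delta_1\le\dots\le\delta_\ell$ and $s_i=\delta_1+\dots+\delta_i$, then $s_i\le(i/\ell)s_\ell$. Hence
$$\sum_{i=1}^{\ell}s_i\le\frac{\ell+1}{2}\,s_\ell.\tag{3}$$

### 2.3. A gap problem

A *$q$-system* consists of a finite set $V$ of nodes and a set of arcs $(v,w,\pi)$, where $v,w\in V$ and $\pi$ is a permutation of $[q]$. Loops and parallel arcs are allowed.

**Lemma 3.** *For every fixed $q\ge2$ and $\varepsilon\in(0,1)$, there is a polynomial time reduction from 3SAT to $q$-systems that sends satisfiable and unsatisfiable formulas, respectively, to the following cases.*

(YES) *There are $V_0\subseteq V$ with $|V_0|\ge(1-\varepsilon)|V|$ and a map $\sigma:V_0\to[q]$ such that $\sigma(w)=\pi(\sigma(v))$ for every arc $(v,w,\pi)$ with $v,w\in V_0$.*

(NO) *For every $A\subseteq V$ with $|A|\ge\varepsilon|V|$ and every permutation $\pi$, there is an arc $(v,w,\pi)$ with $v,w\in A$.*

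The case $q=2$ is essentially the theorem of Bansal and Khot [2] on almost bipartite graphs. The general case follows from the Unique Games Theorem by the method of Dinur, Mossel and Regev [9]. The proof is given in Appendix A.

## 3. Approximating problem MRE

### 3.1. General extensions

Problem CE($\mathcal C_{\rm all}$) is NP-complete for $k=2$ [6, Theorem 5], so MRE($\mathcal C_{\rm all}$) then has no finite ratio unless P = NP. If every example has a missing bit, the parity function shows that $\rho<\infty$ [6, Observation 1]. Even this does not help much.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate MRE($\mathcal C_{\rm all}$) within $m^{1-\varepsilon}$, even if every example has one or two missing bits.*

**Proof.** Take an instance of CE($\mathcal C_{\rm all}$) with $k=2$ and $m_0$ examples, and put $N=(2m_0)^{\lceil2/\varepsilon\rceil}$. Replace each complete example by $N$ copies. Give each copy a new coordinate in which it has $*$ and all other examples have 0.

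A consistent extension of the old instance can be extended so that it is correct on both completions of every copy. Then $\rho\le2m_0$. If the old instance has no consistent extension, every $f$ of finite cost is wrong on some old complete example padded with zeros. All $N$ copies of that example must have their bit fixed, so $\rho\ge N$. Finally, $m\le m_0N$ gives $N>2m_0m^{1-\varepsilon}$. □

With rejection, the exact algorithm for $k=1$ extends to all $k$.

**Theorem 2.** *If $k\le\lambda\le2k$, then MRE$_\lambda$($\mathcal C_{\rm all}$) has a polynomial time $k$-approximation algorithm.*

**Proof.** Put
$$L_a=\lambda z_a+\sum_{j\in J(a)}(x^0_{aj}+x^1_{aj}).$$
Minimize $\sum_aL_a$ subject to (2) and to the constraints $z_a=0$ and $L_a\le1$ for all $a$ with $|J(a)|\le1$. A function of finite cost gives a 0–1 solution of the same cost. Thus we answer NO if the program is infeasible. Otherwise we take an optimal solution, whose value is at most $\rho_\lambda$.

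*Rounding.* Choose $\theta$ uniformly in $(0,1)$. Call a binary vector even or odd according to its number of ones, and give each reading $(a,u)$ a threshold as follows.

| | $u$ even | $u$ odd |
|---|---|---|
| $a$ positive | $\theta$ | $1-\theta$ |
| $a$ negative | $1-\theta$ | $\theta$ |

A completion $u$ is *good* for $a$ if $d(a,u)$ is strictly below this threshold, and *bad* otherwise. By (2), no vector is good for both a positive and a negative example. We shall keep only good completions. For a complete example $d=0$, so its only completion is good.

Fix an example $a$ with $\ell\ge1$ missing bits. Let $u^0$ be a completion minimizing $d(a,\cdot)$, and put
$$\beta=d(a,u^0)=z_a+\sum_{j\in J(a)}\min(x^0_{aj},x^1_{aj}).$$
Changing bit $j$ away from its value in $u^0$ increases $d$ by $\delta_j=|x^0_{aj}-x^1_{aj}|$. Number the missing positions so that $\delta_1\le\dots\le\delta_\ell$, and let $s_i$ be the prefix sums. Since $z_a>0$ implies $\lambda\ge k\ge2$, we have
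$$2\beta+s_\ell=2z_a+\sum_{j\in J(a)}(x^0_{aj}+x^1_{aj})\le L_a.\tag{4}$$

For $1\le i\le\ell$, let $K_i$ be the subcube obtained from $u^0$ by freeing the first $i$ missing positions. If $K_1$ is entirely good, keep the largest $K_i$ that is entirely good. If exactly one point of $K_1$ is good, keep only that point. If both are bad, discard $a$ and charge $\lambda$.

*Expected cost.* Let $Z$ be the number of indices $i$ for which $K_i$ contains a bad point. Unless $a$ is discarded, exactly $Z$ of its bits are fixed.

The maxima of $d(a,\cdot)$ on the two parity classes of $K_i$ are $\beta+s_i$ and $\beta+s_i-\delta_1$. Each class has a single threshold, which is uniform on $(0,1)$. Therefore
$$\mathbb E Z\le\sum_{i=1}^\ell(2\beta+2s_i-\delta_1)
=2\ell\beta+\ell\delta_1+2\sum_{i=1}^\ell(s_i-\delta_1).$$
By (3) applied to $\delta_2,\dots,\delta_\ell$, the last sum is at most $\frac\ell2(s_\ell-\delta_1)$. Together with (4), this gives
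$$\mathbb E Z\le\ell(2\beta+s_\ell)\le kL_a.\tag{5}$$

The two points of $K_1$ have thresholds $t$ and $1-t$, where $t$ is uniform. Both are bad exactly when $1-\beta-\delta_1\le t\le\beta$. By (4),
$$\Pr[a\text{ is discarded}]\le\max(0,\,2\beta+\delta_1-1)\le\max(0,\,L_a-1).\tag{6}$$

If $L_a\le1$, and in particular if $\ell=1$, then $a$ is discarded with probability zero, and (5) bounds its expected cost by $kL_a$. If $L_a>1$, then (6) bounds its expected cost by
$$k+(\lambda-k)(L_a-1)\le kL_a.$$
So the expected total cost is at most $k\rho_\lambda$.

*Derandomization.* The outcome depends only on comparisons of $\theta$ and $1-\theta$ with the numbers $\beta+s_i$ and $\beta+s_i-\delta_1$ of the examples. These comparisons cut $(0,1)$ into $O(mn)$ open intervals, on each of which the outcome is constant. Try one point from each interval and take the cheapest outcome. By (6), no example with one missing bit is discarded on any of these intervals.

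Lemma 1, applied to the examples that are not discarded, now yields $f$. Each discarded example has $c^\lambda_f(a)\le\lambda$, so $f$ costs at most $k\rho_\lambda$. □

For $k=1$ this is a short proof of [6, Theorem 19]. For any $k$, taking $\lambda=2k$ gives a guarantee against the original optimum: if $\rho<\infty$, we can discard a set $D$ of examples, each with at least two missing bits, and find a robust assignment of the others that fixes at most $k\rho-2k|D|$ bits.

**Example 1.** Let $a$ have $k$ missing bits, with $x^0_{a1}=x^1_{a1}=1/2$ and all its other variables zero. Then $L_a=1$ and $d(a,\cdot)=1/2$ everywhere. For $\theta\ne1/2$ exactly one parity class is good, so all $k$ bits are fixed.

The next proof forces this behavior on every efficient algorithm.

**Theorem 3.** *For fixed $k\ge2$ and $\lambda\ge k$, it is NP-hard to approximate MRE$_\lambda$($\mathcal C_{\rm all}$) within any constant smaller than $k$.*

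**Proof.** Take a 2-system from Lemma 3 and identify its labels with $\mathbb B$. We use $k$ main coordinates, one coordinate for each node, and some auxiliary coordinates. For $v\in V$ and $u\in\mathbb B^k$, let $p(v,u)=(u,e_v,\mathbf 0)$, where $e_v$ is the unit vector of $v$.

Call a pair $\bigl(p(v,u),p(w,u')\bigr)$ a *link* if $u$ is even, $u'$ is odd, and some arc $(v,w,\pi)$ satisfies $\pi(u_1)\ne u'_1$. Give each link its own auxiliary coordinate. Join its two ends by a path $p_0,p_1,\dots,p_t$ in the hypercube that sets this coordinate to 1, changes the differing coordinates one at a time, and then resets it to 0. The ends have opposite parity, so $t$ is odd. The inner points belong to this path alone.

Each edge $\{p_{i-1},p_i\}$ is the set of completions of a vector with one missing bit. Add that vector as a negative example if $i$ is odd, and as a positive example if $i$ is even. These examples cannot be rejected. Hence, for $f$ of finite cost, $f(p_0)=1$ implies successively
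$$f(p_1)=0,\quad f(p_2)=1,\quad\dots,\quad f(p_t)=0.$$
Conversely, if the ends are not both true, the inner values can be chosen so that each example on the path costs at most 1. If $f(p_t)=0$, make exactly the inner points of even index true. Otherwise $f(p_0)=0$, and we make exactly those of odd index true.

Let $W$ be the total number of path examples, and put $N=\lceil W/\varepsilon\rceil+1$. For every node $v$, add $N$ copies of the positive example $a_v=(*,\dots,*,e_v,\mathbf 0)$.

In case (YES), let $f(p(v,u))=1$ exactly when $v\in V_0$ and $u_1=\sigma(v)$. No link has two true ends. A copy of $a_v$ costs 1 if $v\in V_0$, and $\lambda$ otherwise. Thus
$$\rho_\lambda\le(1+\varepsilon\lambda+\varepsilon)N|V|.$$

In case (NO), let $f$ have finite cost and put $U_v=\{u\mid f(p(v,u))=1\}$. Consider a set $U\subseteq\mathbb B^k$ containing an even $u$ and an odd $u'$, and choose $\pi$ with $\pi(u_1)\ne u'_1$. An arc $(v,w,\pi)$ with $U_v=U_w=U$ would give a link with two true ends. So fewer than $\varepsilon|V|$ nodes have $U_v=U$.

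It follows that, for all but $2^{2^k}\varepsilon|V|$ nodes, $U_v$ lies within one parity class and so contains no subcube of positive dimension. For these nodes each copy of $a_v$ costs at least $k$. Hence
$$\rho_\lambda\ge(1-2^{2^k}\varepsilon)\,kN|V|.$$
The ratio of the two bounds tends to $k$ as $\varepsilon\to0$. □

### 3.2. Positive extensions

From here on no example may be rejected. For a class of positive functions, a robust assignment stays robust if all its fixed bits in positive examples are set to 1 and all those in negative examples are set to 0. We call these values *favorable*, and in this subsection and the next we use only favorable values.

**Theorem 4.** *MRE($\mathcal C^+$) has a polynomial time $(k+1)/2$-approximation algorithm.*

**Proof.** Set all $z_a$ and all variables of unfavorable values to zero. Minimize the sum of the remaining variables subject to (2). By Lemma 1, this is a relaxation of MRE($\mathcal C^+$). If it is infeasible, answer NO. Otherwise take an optimal solution.

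For an example $a$ with $\ell$ missing bits, list its remaining variables as $\delta_1\le\dots\le\delta_\ell$, with prefix sums $s_i$ and $s_0=0$. To *round $a$ at level $t>0$*, find the largest $i$ with $s_i<t$, leave the first $i$ bits free, and fix the others favorably. Every kept completion $u$ then satisfies
$$d(a,u)\le s_i<t.\tag{7}$$
The number of fixed bits is $|\{i\in[\ell]\mid s_i\ge t\}|$. If $t$ is uniform on an interval $(0,\eta)$, then by (3) the expectation of this number is at most
$$\frac1\eta\sum_{i=1}^\ell s_i\le\frac{k+1}{2\eta}\,s_\ell.\tag{8}$$

Choose $\theta$ uniformly in $(0,1)$. Round the positive examples at level $\theta$ and the negative ones at level $1-\theta$. By (7), a kept conflict would violate (2), so the assignment is robust. Summing (8) with $\eta=1$ over all examples bounds its expected size by $\frac{k+1}2\rho$.

The outcome changes only where $\theta$ or $1-\theta$ equals a prefix sum. We can therefore try all $O(mn)$ intervals, as in Theorem 2. □

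For fixed $k$, the same proof applies to the functions that are monotone in any polynomially decidable quasi-order containing $\le$, since the conflicts can then be listed explicitly. Regular functions with a given order of the variables are an example.

**Theorem 5.** *For every fixed $k\ge2$, it is NP-hard to approximate MRE($\mathcal C^+$) within any constant smaller than $(k+1)/2$.*

**Proof.** Let $0<\varepsilon<4^{-k}$, and take a $k$-system from Lemma 3. In the construction below a pair of examples expresses one covering condition, whereas an arc needs many. We therefore spread the conditions over several examples per node.

Choose an integer $N$ and a coloring $\chi$ of $[N]\times[N]$ by the $4^k$ pairs $(X,Y)$ of subsets of $[k]$, such that every rectangle $I\times I'$ with $|I|,|I'|\ge\varepsilon N$ contains every color. A random coloring fails with probability at most
$$4^k\,4^N(1-4^{-k})^{\varepsilon^2N^2},$$
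which is less than 1 for large $N$. Thus $N$ and $\chi$ exist and depend only on $k$ and $\varepsilon$.

*Construction.* For $v\in V$ and $i\in[N]$, create a positive example $a_{v,i}$ and a negative example $b_{v,i}$. For $a=a_{v,i}$ and $b=b_{w,j}$, write $(X_{ab},Y_{ab})=\chi(i,j)$. Call the pair $(a,b)$ *active* if some arc $(v,w,\pi)$ satisfies
$$Y_{ab}=[k]\setminus\pi(X_{ab}).$$
There are three kinds of coordinates.

- For each positive $a$ and $t\in[k]$, there is a coordinate $(a,t)$. In it $a$ has $*$ and the other positive examples have 0. A negative $b$ has 0 if $t\in X_{ab}$, and 1 otherwise.
- For each negative $b$ and $t\in[k]$, there is a coordinate $(b,t)$. In it $b$ has $*$ and the other negative examples have 1. A positive $a$ has 1 if $t\in Y_{ab}$, and 0 otherwise.
- For each positive $a$, there is one more coordinate. In it $a$ has 1 and the other positive examples have 0. A negative $b$ has 1 if $(a,b)$ is active, and 0 otherwise.

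The examples are distinct, and each has exactly $k$ missing bits. An assignment is described by the sets $Q_c\subseteq[k]$ of bits fixed in the examples $c$. A pair $(a,b)$ has no kept conflict exactly when, in some coordinate, the least kept completion of $a$ has 1 and the greatest kept completion of $b$ has 0. Inspecting the three kinds of coordinates, we see that the assignment is robust if and only if
$$Q_a\cap X_{ab}\ne\emptyset\quad\text{or}\quad Q_b\cap Y_{ab}\ne\emptyset\qquad\text{for every active }(a,b).\tag{9}$$
In particular, fixing all bits is robust, so $\rho<\infty$.

*Case (YES).* For all examples $c$ of a node $v$, take $Q_c=\{\sigma(v)\}$ if $v\in V_0$, and $Q_c=[k]$ otherwise. If $(a,b)$ is active through an arc with permutation $\pi$, then some $t\in Q_a$ has $\pi(t)\in Q_b$. Either $t\in X_{ab}$ or $\pi(t)\in Y_{ab}$, so (9) holds. Hence
$$\rho\le2(1+k\varepsilon)N|V|.\tag{10}$$

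*Case (NO).* Consider a robust assignment. Among the sets that equal $Q_{a_{v,i}}$ for at least $\varepsilon N$ indices $i$, let $P_v$ be one of minimum size. Such sets exist because $\varepsilon<2^{-k}$. Define $P'_v$ in the same way from the examples $b_{v,i}$. On each side, the less frequent sets account for at most $2^k\varepsilon N$ examples. So the number of bits fixed in the examples of $v$ is at least
$$(1-2^k\varepsilon)N\bigl(|P_v|+|P'_v|\bigr).$$

Let $P,P'\subseteq[k]$ satisfy $|P|+|P'|\le k$. We claim that fewer than $\varepsilon|V|$ nodes have $(P_v,P'_v)=(P,P')$. Suppose otherwise, and choose a permutation $\pi$ with $\pi(P)\cap P'=\emptyset$. There is an arc $(v,w,\pi)$ with both ends among these nodes. By the choice of $\chi$, there are $i$ and $j$ with
$$Q_{a_{v,i}}=P,\qquad Q_{b_{w,j}}=P',\qquad\chi(i,j)=\bigl([k]\setminus P,\ \pi(P)\bigr).$$
The pair $(a_{v,i},b_{w,j})$ is active and violates (9). This proves the claim.

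Thus all but $4^k\varepsilon|V|$ nodes have $|P_v|+|P'_v|\ge k+1$, and
$$\rho\ge(1-2^k\varepsilon)(1-4^k\varepsilon)(k+1)N|V|.\tag{11}$$
The ratio of (11) to (10) tends to $(k+1)/2$ as $\varepsilon\to0$. □

### 3.3. Decomposable extensions

Requiring a decomposition exactly doubles the threshold. Let $\tau(G)$ be the minimum size of a vertex cover of a simple graph $G$. We use the following consequence of the Unique Games Theorem, due to Khot and Regev [14] (see [17] for a direct proof): for every $\varepsilon>0$, it is NP-hard to distinguish $\tau(G)\le(\frac12+\varepsilon)|V(G)|$ from $\tau(G)\ge(1-\varepsilon)|V(G)|$.

**Theorem 6.** *MRE($\mathcal C^+_{\rm dec}$) has a polynomial time $(k+1)$-approximation algorithm. For every fixed $k\ge1$, any smaller constant ratio is NP-hard, even if $S_0\cap S_1=\emptyset$.*

**Proof.** Proceed as in Theorem 4, using the conflicts (1). Choose $\theta$ uniformly in $(0,\frac12)$. Round the positive examples at level $\theta$ and the negative ones at level $\frac12-\theta$. A conflict has two readings of each sign. By (7), the left side of (2) for a kept conflict would be less than $2\theta+2(\frac12-\theta)=1$. So the assignment is robust, and (8) with $\eta=\frac12$ gives the ratio $k+1$. The derandomization is as before.

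For the lower bound, let $G$ be a simple graph, and let $I$ be an instance of MRE($\mathcal C^+$) with finite optimum $\rho(I)$. Make one copy of $I$ for each vertex $v$, replacing each positive example $a$ and each negative example $b$ by
$$(a,\,e_v\mid e_v)\qquad\text{and}\qquad(b,\,e_v\mid\nu_v),$$
respectively. Here $\nu_v$ is the incidence vector of the neighborhood of $v$. The coordinates to the left of the bar form $S_0$, and those to the right form $S_1$.

Because of the vectors $e_v$ in $S_0$, each of the first two inequalities in (1) describes a $\mathcal C^+$-conflict within a single copy. The third says that these two copies belong to adjacent vertices. By Lemma 1, an assignment is therefore robust for $\mathcal C^+_{\rm dec}$ exactly when the copies on which it is robust for $\mathcal C^+$ form a vertex cover. Hence the new instance has optimum
$$\tau(G)\,\rho(I).$$

For $k=1$, let $I$ consist of the positive example $(*)$ and the negative example $(0)$. Then $\rho(I)=1$, and the gap tends to 2. For $k\ge2$, construct $G$ and $I$ from the same 3SAT formula, using the vertex cover reduction and the reduction of Theorem 5. By (10) and (11), the product of the two gaps tends to $2\cdot\frac{k+1}2=k+1$. □

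### 3.4. $r$-DNF extensions

In the tables of [6], the only other classes with polynomial CE are $\mathcal C_{1\text{-DNF}}$ and $\mathcal C^+_{r\text{-DNF}}$ for fixed $r$. They lead to known covering problems. Both hardness reductions below adapt the one in [6, Theorem 22].

**Theorem 7.** *For fixed $k$, MRE($\mathcal C_{1\text{-DNF}}$) and MRE($\mathcal C^+_{1\text{-DNF}}$) can be approximated within $1+\ln|\widetilde T|$ in polynomial time. For every fixed $\varepsilon>0$, the ratio $(1-\varepsilon)\ln|\widetilde T|$ is NP-hard even for $k=1$.*

**Proof.** Call a literal allowed by the class *admissible* if no negative example satisfies it through a known bit. A function of finite cost is a disjunction of admissible literals with no complementary pair. Both literals of a variable are admissible only if the variable is missing in every negative example. There are at most $k$ such variables, and we try all ways of forbidding one literal of each.

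The negative examples now contribute, for each chosen literal, the number of them in which its variable is missing. Regard this number as the cost of opening the literal. A literal serves a positive example at cost 0 if a known bit satisfies it, at cost 1 if its variable is missing, and not at all otherwise. Then $c_f(a)$ is the cheapest service that $a$ receives from an open literal. This is uncapacitated facility location with $|\widetilde T|$ clients, for which the greedy algorithm has ratio at most $1+\ln|\widetilde T|$ [12].

For the lower bound, it is NP-hard to approximate a smallest subset of $[n]$ meeting $t$ given sets within $(1-\varepsilon)\ln t$ [10]. Let $\widetilde T$ consist of the incidence vectors of these sets. Let $\widetilde F$ consist of the zero vector and the $n$ vectors with one $*$ and zeros elsewhere. Exactly the uncomplemented literals are admissible, each costs 1 to open, and the feasible choices are the subsets meeting all $t$ sets. □

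**Theorem 8.** *For fixed $r\ge2$ and $\varepsilon>0$, it is NP-hard to approximate MRE($\mathcal C^+_{r\text{-DNF}}$) within $2^{(\log n)^{1-\varepsilon}}$, even for $k=1$.*

**Proof.** In its hitting form, red-blue set cover gives blue and red subsets of a set $U$ and asks for $Z\subseteq U$ meeting all blue sets and the fewest red sets. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{(\log|U|)^{1-\varepsilon}}$, even if each element lies in one blue and two red sets [8].

Use the coordinates $U$, a set $W$ of $r-1$ new coordinates, and one private coordinate per red set. Thus $n=O(|U|)$. Fix $w_0\in W$, and describe vectors by their sets of ones.

- For each blue $H$, take the positive example $H\cup W$.
- Take the complete negative examples $W$ and $U\cup(W\setminus\{w\})$ for all $w\in W$.
- For each red $H$, take a negative example with $*$ at $w_0$ and with ones on $H\cup(W\setminus\{w_0\})$ and on its private coordinate.

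In a positive $r$-DNF of finite cost, delete the terms that are false on all positive examples. This does not increase the cost. Each remaining term uses only coordinates in $U\cup W$. The complete negative examples force it to contain all of $W$ and an element of $U$, and hence exactly one such element. These elements form a set $Z$ meeting every blue set, and every such $Z$ arises in this way. The example of a red set costs 1 if the set meets $Z$, and 0 otherwise. The two problems thus have the same optimum. □

## 4. Conclusion and discussion

Table 1 refines the MRE column of the classification in [6]. Unless P = NP, a constant ratio for MRE itself is possible only for positive functions, for positive decomposable functions, and for general functions with $k=1$. In each of these cases the best constant is now known.

**Table 1.** Best polynomial time ratios for fixed $k$, assuming P ≠ NP. "None" means that even feasibility is NP-complete.

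| Class | $k=1$ | $k\ge2$ | Proof |
|---|---|---|---|
| General | 1 | none | [6]; see also Th. 1 |
| General with rejection, $k\le\lambda\le2k$ | 1 | $k$ | Th. 2, 3 |
| Positive | 1 | $(k+1)/2$ | Th. 4, 5 |
| Positive decomposable | 2 | $k+1$ | Th. 6 |
| (Positive) 1-DNF | $\sim\ln\lvert\widetilde T\rvert$ | $\sim\ln\lvert\widetilde T\rvert$ | Th. 7 |
| Positive $r$-DNF, fixed $r\ge2$ | $>2^{(\log n)^{1-\varepsilon}}$ | $>2^{(\log n)^{1-\varepsilon}}$ | Th. 8 |
| Threshold; Horn; decomposable; $r$-DNF with $r\ge2$; positive $r$-DNF with $r$ in the input | none | none | [6] |

Several questions remain. We have no matching algorithm for Theorem 8. We have not shown that Theorem 3 holds for data without repeated examples, and we do not know the threshold for $\lambda>2k$. It would also be interesting to find the thresholds when positive and negative examples have different bounds on their missing bits.

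## Appendix A. Proof of Lemma 3

We use two external results.

A bipartite *unique game* has vertex classes $X$ and $Y$, and a permutation $\psi_e$ of $[R]$ for each edge $e=(x,y)$. A labeling $\Lambda:X\cup Y\to[R]$ satisfies $e$ if $\psi_e(\Lambda(x))=\Lambda(y)$. Khot and Regev [14, Section 3] derived the following statement from the Unique Games Conjecture, so it holds by [16].

**Fact A.** *For every $\gamma>0$, there are an integer $R$ and a polynomial time reduction from 3SAT to unique games over $[R]$ in which all vertices of $X$ have the same degree, with the following properties. For a satisfiable formula, there are a labeling and a set of at least $(1-\gamma)|X|$ vertices of $X$ all of whose edges are satisfied. For an unsatisfiable formula, no labeling satisfies more than a fraction $\gamma$ of the edges.*

Let $\Omega$ be a finite set with the uniform measure. For $g:\Omega^R\to\mathbb R$, the low-degree influence $\mathrm{Inf}_i^{\le D}(g)$ is the sum of the squared Fourier coefficients of $g$ of degree at most $D$ that involve coordinate $i$. It is a convex function of $g$. If $g$ takes values in $[0,1]$, each such influence is at most 1 and their sum is at most $D$. The following is a special case of [9, Theorem 3.1].

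**Fact B.** *Let $M$ be a symmetric, irreducible and aperiodic Markov operator on $\Omega$, and let $\mu>0$. There are $\kappa>0$ and $D$, independent of $R$, with the following property. If $g,g':\Omega^R\to[0,1]$ have means at least $\mu$ and $\langle g,M^{\otimes R}g'\rangle=0$, then $\mathrm{Inf}_i^{\le D}(g)\ge\kappa$ for some $i$.*

**Proof of Lemma 3.** Let
$$\Omega=\bigl([q]\times[\lceil2/\varepsilon\rceil]\bigr)\cup\{\diamond\}.$$
A permutation of $[q]$ acts on $\Omega$ through the first component and fixes $\diamond$. It acts on words letter by letter. Two words are *compatible* if they agree in every position where neither has $\diamond$.

Define $M(\diamond,\omega)=M(\omega,\diamond)=1/|\Omega|$ for all $\omega\in\Omega$, and $M(\omega,\omega)=1-1/|\Omega|$ for $\omega\ne\diamond$. All other entries are zero. This operator is symmetric, irreducible and aperiodic, and $M^{\otimes R}$ moves only between compatible words. Take $\kappa$ and $D$ from Fact B with $\mu=\varepsilon/2$. Then take a game from Fact A with
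$$\gamma<\min\{\varepsilon/2,\ \varepsilon\kappa^2/(8D)\}.$$

Put $V=X\times\Omega^R$. For a word $z$, let $z\circ\psi$ be the word with $(z\circ\psi)_i=z_{\psi(i)}$. For all edges $e=(x,y)$ and $e'=(x',y)$ with a common end $y$ (possibly $e=e'$), all compatible words $z,z'$, and all permutations $\pi$ of $[q]$, create the arc
$$\bigl((x,\,z\circ\psi_e),\ (x',\,(\pi z')\circ\psi_{e'}),\ \pi\bigr).\tag{A.1}$$
This takes polynomial time, since $\Omega$ and $R$ are fixed.

Suppose that the formula is satisfiable, and let $\Lambda$ be the labeling of Fact A. Let $V_0$ consist of the nodes $(x,\zeta)$ such that all edges at $x$ are satisfied and $\zeta_{\Lambda(x)}\ne\diamond$. It omits a fraction at most $\gamma+1/|\Omega|\le\varepsilon$ of the nodes. Let $\sigma(x,\zeta)$ be the first component of $\zeta_{\Lambda(x)}$.

If both ends of (A.1) lie in $V_0$, the letters that determine their labels are $z_{\Lambda(y)}$ and $\pi z'_{\Lambda(y)}$. Neither is $\diamond$, so compatibility gives $z_{\Lambda(y)}=z'_{\Lambda(y)}$. The second label is therefore the image of the first under $\pi$. This proves (YES).

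Now suppose that (NO) fails for a set $A$ and a permutation $\pi$. We construct a labeling that satisfies more than a fraction $\gamma$ of the edges. Let $f_x$ be the indicator function of $\{\zeta\mid(x,\zeta)\in A\}$. For each non-isolated $y\in Y$, define
$$g_y(z)=\mathop{\mathbb E}_{e=(x,y)}f_x(z\circ\psi_e),\qquad g'_y(z)=g_y(\pi z),$$
where the average is over the edges at $y$. These two functions have the same mean. Since no arc with permutation $\pi$ has both ends in $A$, we have $g_y(z)g'_y(z')=0$ for all compatible $z,z'$. Thus $\langle g_y,M^{\otimes R}g'_y\rangle=0$.

Let $(x,y)$ be a uniformly random edge. Then $x$ is uniform in $X$, so the expected mean of $g_y$ is $|A|/|V|\ge\varepsilon$. With probability at least $\varepsilon/2$, therefore, $g_y$ has mean at least $\varepsilon/2$. For each such $y$, use Fact B to choose $\Lambda(y)$ with $\mathrm{Inf}^{\le D}_{\Lambda(y)}(g_y)\ge\kappa$. By convexity,
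$$\kappa\le\mathop{\mathbb E}_{e=(x,y)}\mathrm{Inf}^{\le D}_{\psi_e^{-1}(\Lambda(y))}(f_x).$$
Hence, for at least a fraction $\kappa/2$ of the edges $e=(x,y)$ at $y$, the label $\psi_e^{-1}(\Lambda(y))$ belongs to
$$I_x=\{i\mid\mathrm{Inf}^{\le D}_i(f_x)\ge\kappa/2\}.$$

Each $I_x$ has at most $2D/\kappa$ elements. Choose $\Lambda(x)$ uniformly from $I_x$ when it is nonempty, and choose all remaining labels arbitrarily. The expected fraction of satisfied edges is at least
$$\frac\varepsilon2\cdot\frac\kappa2\cdot\frac\kappa{2D}>\gamma.$$
By Fact A, the formula is satisfiable. So every unsatisfiable formula gives case (NO). □
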